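# Optimal Identification Width of Learned Credal Sets for Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A credal set learned from data should contain the true observational law and should pin down the causal effect. We determine how well these two requirements can be met together. The result holds up to logarithmic factors, for every convex model on a finite space and every continuous causal functional. The optimal identification width from $n$ samples is the largest spread of the effect under a prior whose Kullback–Leibler contraction coefficient is at most $1/n$. This extends the Donoho–Liu modulus of continuity to nonlinear functionals. The same quantity determines the sample complexity of point estimation up to a square, and the square cannot be improved. For adjustment with $K$ strata and unknown propensity at least $\beta$, the optimal width is $(n\beta)^{-1/2}+K/(n\beta)$. For Hölder mechanisms we find a different rate from that of point estimation. Root-$n$ credal sets require one mechanism of smoothness at least $1/2$, whereas root-$n$ point estimates require only that the two smoothness indices sum to $1/2$.

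**Keywords:** credal sets, causal inference, robust identification width, modulus of continuity, strong data processing, minimax rates

## 1 INTRODUCTION

The adjustment formula turns an observational law into a causal effect. If the law is known only to lie in a credal set $\mathcal P$, a closed convex set of distributions, then the effect ranges over an interval. Mai et al. [2026] call its length the robust identification width. They take $\mathcal P$ as given, bound the sample complexity of estimation from below using pairs of laws, and leave the statistically valid learning of credal sets as an open direction.

We ask what the best learned credal set achieves. The analyst starts from $\mathcal P$, which may encode overlap, moment constraints, smoothness, or a hull of known domains. After $n$ independent observations, the analyst reports a convex subset that contains the true law with high probability. Let $W_n^*$ be the smallest identification width that can be guaranteed.

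Inverting a confidence interval does not solve this problem. Mixing two laws with the same causal effect can change the effect, so the set of laws whose effect lies in an interval need not be convex. A total-variation ball around the empirical law is convex, but it can be much too wide. Two-point lower bounds are also insufficient, because they miss the cost of many small, independent uncertainties.

The answer replaces pairs of laws by priors that are hard to move. Suppose that spending $\kappa$ nats to reweight a prior moves its mean law by at most $\kappa/n$ nats. Let $\Gamma_n$ be the largest mean distance, over such priors, between the effect of a random law and the effect of the mean law. This definition involves the law of a single observation and no estimator. Our main result is

$$
W^*_{CnL^4}\le 4\,\Gamma_n,\qquad \Gamma_{CnL}\le CL\,W_n^*. \tag{1}
$$

Here $C$ is an absolute constant and $L=\log(en\Lambda)$, where $\Lambda$ is a density-ratio bound that never exceeds the size of the sample space.

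There are three contributions. First, Theorems 4 and 9 prove (1) with no linearity or smoothness assumption on the functional. Second, Corollary 10 shows that any point estimator using $n$ samples can be matched by a learned credal set using about $n^2$ samples, and Proposition 13 shows that the square is needed. Third, Propositions 11 and 12 evaluate $\Gamma_n$ under overlap and under smoothness.

## 2 RELATED WORK

**Credal sets and causal bounds.** Credal sets are the basic model of imprecise probability [Walley, 1991]. Algorithm 2 of Mai et al. [2026] optimizes the causal effect over an empirical total-variation ball. Rahman et al. [2026] likewise optimize causal bounds over a confidence set of observational laws. We identify the limit of all such procedures that use a convex set.

**Moduli of continuity.** For a scalar linear functional on a convex model, two-point bounds are tight [Donoho and Liu, 1991, Juditsky and Nemirovski, 2009, Polyanskiy and Wu, 2019]. We share their use of duality. Polyhedral estimates [Juditsky and Nemirovski, 2020] recover linear maps from linear constraints whose directions are fixed in advance, while our directions depend on the data. For decision problems over convex classes, Chen et al. [2024] obtain polynomially matching bounds through fractional covering. The decision-entropy modulus [DEM, 2026] gives near-tight bounds for convex offline bandits. These results do not give the width of convex confidence sets for a nonlinear functional.

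**Nonlinear functionals and treatment effects.** Point-estimation rates are known for particular models, including Hölder classes [Robins et al., 2008, 2009] and discrete covariates [Zeng et al., 2024, Tan and Syrgkanis, 2026]. Double machine learning attains the product of the two nuisance rates [Chernozhukov et al., 2018]. This can be improved when one nuisance is simpler than the other [Hirshberg and Wager, 2021, Gu, 2026].

**Information-theoretic tools.** Contraction coefficients and their dual form are classical [Ahlswede and Gács, 1976, Raginsky, 2016]. They have been used for lower bounds under communication constraints [Xu and Raginsky, 2015, Braverman et al., 2016]. Our problem has no such constraint. Our upper bound borrows Gibbs posteriors from PAC-Bayesian theory [Catoni, 2007]. It also borrows the idea of updating a model along a test that it fails from multicalibration and outcome indistinguishability [Hébert-Johnson et al., 2018, Dwork et al., 2021].

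## 3 PRELIMINARIES

**Credal set.** Let $\mathcal P$ be a nonempty closed convex set of laws on a finite set $\Omega$. We delete atoms that are null under every member, and write $Pg=\mathbb E_Pg$. Fix $R_0\in\mathcal P$ and $\Lambda\ge1$ such that $P\le\Lambda R_0$ for all $P\in\mathcal P$. One can always take $\Lambda=|\Omega|$, by averaging one maximizer of $P(\omega)$ for each atom. Constants $c,C$ are positive and absolute unless stated otherwise. Sample sizes are rounded up.

**Causal estimand.** The target is a continuous map $\Phi$ from $\mathcal P$ to a metric space. Write $d(P,Q)$ for the distance between $\Phi(P)$ and $\Phi(Q)$. The width of $\mathcal C\subseteq\mathcal P$ is

$$W(\mathcal C)=\sup_{P,Q\in\mathcal C}d(P,Q).$$

For $\Phi(P)=P(Y\mid \mathrm{do}(X=x))$ with total variation, this is the width of Mai et al. Our examples have binary $X,Y$ and use

$$\theta(P)=\sum_zP(Z=z)\,P(Y=1\mid X=1,Z=z).$$

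This map is continuous when propensities are bounded below.

**Definition 1 (Optimal Width and Error).** An $\varepsilon$-learner maps $n$ i.i.d. observations and a random seed to a closed convex set $\hat{\mathcal C}\subseteq\mathcal P$, possibly empty, such that

$$\Pr\nolimits_P\{P\in\hat{\mathcal C},\ W(\hat{\mathcal C})\le\varepsilon\}\ge3/4\quad\text{for all }P\in\mathcal P.$$

This event is assumed jointly measurable in the law, sample and seed. Let $W_n^*$ be the infimum of such $\varepsilon$. Let $\varepsilon_n^*$ be the infimum of the errors that a point estimator of $\Phi(P)$ can guarantee with probability $3/4$.

Reporting the effect of any member of $\hat{\mathcal C}$ shows that $\varepsilon_n^*\le W_n^*$.

**Information-theoretic quantities.** A prior $\mu$ on $\mathcal P$ has a mean law $\bar\mu\in\mathcal P$.

**Definition 2 (Contraction Modulus).** Let $\eta(\mu)$ be the least constant such that

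$$D_{KL}(\bar\nu\|\bar\mu)\le\eta(\mu)\,D_{KL}(\nu\|\mu)$$

for all priors $\nu$ with $D_{KL}(\nu\|\mu)<\infty$. For real $n\ge1$, set

$$\Gamma_n=\sup\Big\{\int d(P,\bar\mu)\,d\mu(P):\ \eta(\mu)\le1/n\Big\}.$$

We also use the defect of a prior relative to a law $R$:

$$A_m(\mu,R)=\sup_{g\in\mathbb R^\Omega}\Big\{\log\int e^{mPg}\,d\mu(P)-m\log Re^g\Big\}.$$

**Lemma 3 (Standard Facts).**

*(a) We have $A_m(\mu,R)=\sup_\nu\{mD_{KL}(\bar\nu\|R)-D_{KL}(\nu\|\mu)\}$. In particular, $\eta(\mu)\le1/m$ if and only if $A_m(\mu,\bar\mu)=0$.*

*(b) If $\eta(\mu)\le1/m$, then $\mathrm{Var}_{P\sim\mu}(Pg)\le\mathrm{Var}_{\bar\mu}(g)/m$ for every $g$.*

*(c) Let $\mu$ be the law of $R+\sum_j\xi_jh_j$, where the $\xi_j$ are independent uniform signs and the signed measures $h_j$ have disjoint supports. Then $\eta(\mu)\le2\max_j\sum_\omega h_j(\omega)^2/R(\omega)$.*

Full proofs of all results are in Appendix A. By part (c), the uniform prior on two laws has $\eta\le2D_{KL}(P_0\|P_1)$. Thus $\Gamma_n$ includes the two-point constructions as special cases.

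## 4 LOWER BOUNDS UNDER CREDAL UNCERTAINTY

### 4.1 LEARNED CREDAL SETS

**Theorem 4 (Width Lower Bound).** *With $T=\lceil\log_2(64n^2\log(e\Lambda))\rceil$,*

$$\Gamma_{32nT}\le(T+2)\,W_n^*.$$

*Proof sketch.* A convex set that covers the true law also contains its posterior mean given the data and coverage. Passing to this mean therefore changes the effect by at most the width. It also halves the mean divergence from the center of the prior, up to a small remainder. After $T$ repetitions, a two-point bound applies. See Appendix A.2. □

The argument does not require the prior mixture to be indistinguishable from its mean law. In Proposition 13 the two are distinguishable with far fewer samples than a narrow credal set needs.

### 4.2 POINT ESTIMATION

**Theorem 5 (Error Lower Bound).** *We have $\Gamma_{24n^2\log(e\Lambda)}\le3\varepsilon_n^*$.*

*Moreover, let $0<\rho\le1$. Suppose that, for every $P\in\mathcal P$, an estimator is within $\varepsilon$ of $\Phi(P)$ with probability $3/4$ whenever each observation's conditional law given the past is some $Q\in\mathcal P$ with $D_{KL}(Q\|P)\le\rho$. Then $\Gamma_{12n\log(e\Lambda)/\rho}\le3\varepsilon$.*

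*Proof sketch.* The sample carries at most $n\log\Lambda$ nats about the law. A small contraction coefficient then keeps every posterior predictive law close to the center. See Appendix A.3. □

## 5 ATTAINING THE OPTIMAL IDENTIFICATION WIDTH

We attach a narrow credal set to every possible center. We then use the data to find a center whose own set contains the true law.

For an integer $m\ge1$, put

$$\tau=\frac1{2m},\qquad \mathcal S=(1-\tau)\mathcal P+\tau R_0,\qquad B=\log(2m\Lambda).$$

The set $\mathcal S\subseteq\mathcal P$ is convex, and $|\log(R'/R)|\le B$ for $R,R'\in\mathcal S$. Given a Markov kernel $\sigma$ on $\mathcal S$ with finitely supported rows, define

$$\Psi_R(P)=\sum_{R'}\sigma(R,R')\,e^{mP\log(R'/R)},\qquad \mathcal C(R)=\{P\in\mathcal P:\Psi_R(P)\le2\}.$$

Each $\Psi_R$ is continuous and convex, so each $\mathcal C(R)$ is closed and convex.

### 5.1 A NARROW CREDAL SET AT EVERY CENTER

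**Lemma 6 (Removing a Constant Defect).** *Suppose $\mu$ puts mass at least $1/2$ on $R\in\mathcal S$ and $A_m(\mu,R)\le\log4$. Then $\eta(\mu)\le C\log(4m\Lambda)/m$.*

**Lemma 7 (Local Certificates).** *Let $m=\lceil C_0nL\rceil$ for a sufficiently large absolute constant $C_0$, and let $\gamma>\Gamma_n$. There is a kernel $\sigma$ such that $W(\mathcal C(R))\le4\gamma$ for every $R\in\mathcal S$.*

*Proof sketch.* If no such constraint excludes all laws whose effect is far from that of $R$, duality gives a prior on those laws with constant defect. Lemma 6 then contradicts the definition of $\Gamma_n$. See Appendices A.4 and A.5. □

### 5.2 FINDING A CENTER FROM DATA

The constraint $\Psi_R$ may vary arbitrarily with $R$. A fitted center carries information about its sample, and its constraint may detect exactly the resulting errors. We remove these errors over logarithmically many rounds.

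Fix $\delta\in(0,1/4]$ and set

$$b=3m\log_2(80/\delta),\qquad T=\lceil\log_2(b\log(e\Lambda))\rceil,\qquad \alpha=\frac1{T+1},$$

$$b_t=b(1-\alpha)^{t-T}\le eb\quad(0\le t\le T),\qquad N=\lceil5eb(2+B)/\alpha\rceil.$$

For a kernel $G$, let

$$G^*=\sum_{k\ge0}\frac{G^k}{(k+1)(k+2)}.$$

Let $G^\circ(R,\cdot)$ be the law of $(1-\alpha)R'+\alpha R$ when $R'\sim G(R,\cdot)$.

**Algorithm 1 (Iterated Gibbs Centering).**

1. Set $G_T=\sigma^*$, and $G_{t-1}=(G_t^\circ)^*$ for $t=T,\dots,1$.
2. Start at $R_0$. For $t=1,\dots,T$, form the empirical law $\hat P_t$ of $N$ fresh observations. Draw $R_t=R'$ with probability proportional to
$$G_t(R_{t-1},R')\exp\{b_t\hat P_t\log(R'/R_{t-1})\}.$$
3. Return $\mathcal C(R_T)$.

Only countably many centers are reachable, so the procedure is measurable.

**Theorem 8 (Coverage for Every Kernel).** *For every $\sigma$ and every $P\in\mathcal P$, Algorithm 1 satisfies $\Pr_P\{P\in\mathcal C(R_T)\}\ge1-\delta$. It uses $TN\le CmB^3\log^2(1/\delta)$ observations.*

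*Proof sketch.* Two steps of $G_t$ are dominated by a constant multiple of one step. A population Gibbs draw would therefore leave only a constant amount of likelihood gain. The shrunken kernel bounds the sampling error by a fraction of the gain left from the previous round. The remaining gain halves in each round, up to an additive constant. See Appendix A.6. □

### 5.3 THE CHARACTERIZATION

**Theorem 9 (Width Upper Bound).** *For every $\gamma>\Gamma_n$ and $\delta\in(0,1/4]$, a credal set of width at most $4\gamma$ and coverage $1-\delta$ can be learned from $CnL^4\log^2(1/\delta)$ observations. In particular, $W^*_{CnL^4}\le4\Gamma_n$.*

*Proof.* Apply Theorem 8 to the kernel of Lemma 7, for which $B\le CL$. □

Theorems 4 and 9 prove (1), since $\Gamma_n$ is nonincreasing.

**Corollary 10 (Point Estimation up to a Square).** *For every $\mathcal P$ and $\Phi$,*

$$\tfrac13\Gamma_{24n^2\log(e\Lambda)}\le\varepsilon_n^*,\qquad \varepsilon^*_{CnL^4}\le4\Gamma_n,\qquad W^*_{Cn^2L^5}\le12\,\varepsilon_n^*.$$

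*Proof.* Combine Theorems 5 and 9 with $\varepsilon_n^*\le W_n^*$. □

## 6 EXPLICIT RATES FOR ADJUSTMENT

### 6.1 OVERLAP AND THE NUMBER OF STRATA

**Proposition 11 (Unknown Propensity).** *Suppose $\mathcal P$ has affine dimension $D$, and every member satisfies $P(X=1,Z=z)\ge\beta P(Z=z)$ for all $z$. Then, for the target $\theta$,*

$$\Gamma_n\le\frac1{\sqrt{n\beta}}+\frac{2D}{n\beta}.$$

*If $\mathcal P$ consists of all such laws on $K$ strata and $\beta\le1/3$, then*

$$\Gamma_n\asymp\min\Big\{1,\ \frac1{\sqrt{n\beta}}+\frac K{n\beta}\Big\}.$$

By (1), the last expression equals $W_n^*$ up to powers of $\log(enK)$. Its first term is the two-point rate of Mai et al. The second dominates once $K>\sqrt{n\beta}$. With fixed overlap and $K=\sqrt n$, their total-variation ball has radius of order $n^{-1/4}$, while the optimal width is about $n^{-1/2}$. For the hull of $D+1$ known domains we may take $\Lambda=D+1$, and the number of strata drops out.

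### 6.2 SMOOTH MECHANISMS

Let $K$ be a power of two. For $u,v\in[-1,1]^K$ with $\sum_zu_z=0$, define a law of $(Z,X,Y)$ by

$$P(z,0,0)=\frac{1+u_z}{2K},\qquad P(z,1,1)=\frac{1+v_z}{4K},\qquad P(z,1,0)=\frac{1-v_z}{4K}. \tag{2}$$

The inverse propensity is $2+u$ and the outcome regression is $(1+v)/2$. The covariate law of treated units is known, as in a parametrization used by Robins et al. [2008]. The model is convex with $\Lambda=2$. Writing $\langle u,v\rangle=K^{-1}\sum_zu_zv_z$, we have

$$\theta=\tfrac12+\tfrac14\langle2+u,v\rangle.$$

**Proposition 12 (Hölder Mechanisms).** *Let $s_1,s_2\in(0,1]$. Restrict (2) by $|u_z-u_{z'}|\le|(z-z')/K|^{s_1}$ and $|v_z-v_{z'}|\le|(z-z')/K|^{s_2}$. If $K\ge8n$, then*

$$c\,r_n\le\Gamma_n\le Cr_n\log(en),\qquad r_n=n^{-1/2}+n^{-\frac{s_1+s_2}{1+2\min(s_1,s_2)}},$$

*with constants depending only on $s_1,s_2$. If $s_1+s_2\ge1/2$, then $\varepsilon_n^*\le Cn^{-1/2}$.*

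For $K\ge Cn\log(en)$, it follows that $W_n^*$ equals $r_n$ up to powers of $\log(en)$. The exponent is $1/2$ exactly when $\max(s_1,s_2)\ge1/2$. For example, $s_1=s_2=1/3$ permits root-$n$ point estimates, but the optimal credal width is about $n^{-2/5}$. The point-estimation statement follows the second-order method of Robins et al. [2008] and is included for comparison.

### 6.3 THE SQUARE IS ATTAINED

**Proposition 13 (Quadratic Separation).** *In the unrestricted model (2) with $K\ge4$,*

$$\Gamma_{K/4}\ge\tfrac14,\qquad \varepsilon_n^*\le C\big(n^{-1/2}+\sqrt K/n\big).$$

Take $K\asymp n^{2-a}$ for any fixed $a\in(0,1)$. Then $\varepsilon_n^*=O(n^{-a/2})$. By Theorem 4, the optimal width is still at least $c/\log K$ after $cK/\log K$ observations. The exponent $2$ in Corollary 10 therefore cannot be lowered.

## 7 DISCUSSION

**Tightness.** Learned width is characterized up to logarithms for each individual model. Point estimation is characterized only up to a square, and both ends occur. Proposition 13 gives one end. For fixed overlap, Proposition 11 and the lower bound $K/(n\log n)$ of Zeng et al. [2024] give the other.

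**What convexity costs.** If preimages of balls under $\Phi$ are convex, then $W_n^*\le2\varepsilon_n^*$. The separation above comes from the curvature that an unknown propensity introduces. The faster point estimators also rely on exact i.i.d. sampling. By Theorem 5, tolerating any fixed amount of drift reduces their advantage to logarithmic factors.

**Computation and scope.** The kernel in Lemma 7 comes from duality, and we make no claim of computational efficiency. We do not know the optimal logarithmic factors. The sample space is finite, but its size enters only through $\Lambda$, so the bounds are uniform over discretizations of models with bounded density ratios.

## 8 CONCLUSION

For any convex model and any continuous causal functional, the contraction modulus determines how narrow a valid learned credal set can be, up to logarithmic factors. It contains the two-point bounds, accounts for the cost of unknown propensities, and determines the sample complexity of point estimation up to a sharp square.

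## References

R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4, 1976.

M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.

V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, 2018.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3, 1975.

[DEM] Decision-entropy modulus: Sharp complexity characterizations for offline bandits. arXiv:2612.44285, 2026.

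D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona. Outcome indistinguishability. *STOC*, 2021.

Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration. *ICML*, 2018.

D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49, 2021.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 37, 2009.

A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics*, 14, 2020.

H. Mai, H. Nguyen, K. Nguyen, L. Doan, N. Duong, P. Ho, and T. Do. Information-theoretic lower bounds for causal inference under credal uncertainty. *UAI*, PMLR 337:4252–4271, 2026.

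Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

M. Raginsky. Strong data processing inequalities and Φ-Sobolev inequalities for discrete channels. *IEEE Transactions on Information Theory*, 62, 2016.

M. M. Rahman, Z. Jiang, H. Hasson, and M. Kocaoglu. Uncertainty-aware causal decision making via effect bound decomposition. arXiv:2601.22736, 2026.

J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 2008.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

J. Tan and V. Syrgkanis. CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.

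P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.

A. Xu and M. Raginsky. Converses for distributed estimation via strong data processing inequalities. arXiv:1504.06028, 2015.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

## A FULL PROOFS

### A.1 PROOF OF LEMMA 3

For (a), the Donsker–Varadhan formula shows that both sides equal

$$\sup_{g,\nu}\{m\bar\nu g-m\log Re^g-D_{KL}(\nu\|\mu)\},$$

where $\nu$ ranges over priors with $D_{KL}(\nu\|\mu)<\infty$.

For (b), expand $\log\int e^{tmPg}d\mu\le m\log\bar\mu e^{tg}$ to second order at $t=0$.

For (c), bounding KL by $\chi^2$ gives

$$D_{KL}(\bar\nu\|R)\le\sum_j(\mathbb E_\nu\xi_j)^2\sum_\omega\frac{h_j(\omega)^2}{R(\omega)}.$$

Pinsker's inequality and superadditivity of KL against a product measure give $\sum_j(\mathbb E_\nu\xi_j)^2\le2D_{KL}(\nu\|\mu)$. □

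### A.2 PROOF OF THEOREM 4

**Step 1: Two-point consequences.** Fix an $\varepsilon$-learner. If $d_{TV}(P^n,Q^n)\le1/4$, the success events for $Q$ and $P$ have $Q^n$-probabilities at least $3/4$ and $1/2$. They intersect, so $d(P,Q)\le\varepsilon$. By Pinsker's inequality, this applies whenever $nD_{KL}(P\|Q)\le1/8$. Cutting any segment of $\mathcal P$ into $4n$ equal pieces also gives $W(\mathcal P)\le4n\varepsilon$.

**Step 2: The initial prior.** Let $m=32nT$, let $\eta(\mu)\le1/m$, and put $R=\bar\mu$. Define

$$\mathcal F=\{P:d(P,R)>(T+1)\varepsilon\}.$$

It suffices to prove $\mu(\mathcal F)<1/(4n)$, since Step 1 then gives $\int d(P,R)\,d\mu\le(T+2)\varepsilon$.

Suppose otherwise, and set $\mu_0=\mu(\cdot\mid\mathcal F)$. For the priors $\mu_t$ constructed below, write

$$a_t=A_m(\mu_t,R),\qquad J_t=\int D_{KL}(P\|R)\,d\mu_t.$$

The mean law minimizes mean divergence, so $\int D_{KL}(P\|R)\,d\mu\le\int D_{KL}(P\|R_0)\,d\mu\le\log\Lambda$. Hence $J_0\le4n\log\Lambda$. Since $A_m(\mu,R)=0$, we also have $a_0\le\log(4n)$.

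**Step 3: One contraction.** Draw $P\sim\mu_t$ and run the learner on a sample from $P$. Let $E$ be the success event. Let $\nu$ be the posterior of $P$ given the sample, the seed and $\mathbf 1_E$. Put $Q=\bar\nu$, and let $\mu_{t+1}$ be the law of $Q$ given $E$.

On $E$, the posterior is supported on the closed convex set $\hat{\mathcal C}$. Thus $Q\in\hat{\mathcal C}$ and $d(P,Q)\le\varepsilon$. By induction, $d(\cdot,R)>(T+1-t)\varepsilon$ holds $\mu_t$-almost surely.

Jensen's inequality gives $\mathbb E[e^{mQg}\mid E]\le\frac43\mathbb Ee^{mPg}$. Hence $a_{t+1}\le a_t+1/3$, and for $t\le T$,

$$1+a_t\le1+\log(4n)+T/3\le T.$$

The sample carries at most $nJ_t$ nats about $P$, and the indicator adds at most $\log2$. Thus $\mathbb ED_{KL}(\nu\|\mu_t)\le nJ_t+\log2$. Lemma 3(a) gives $mD_{KL}(Q\|R)\le D_{KL}(\nu\|\mu_t)+a_t$. Conditioning on $E$,

$$mJ_{t+1}\le\tfrac43(nJ_t+\log2)+a_t\le\tfrac m2J_t+T.$$

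**Step 4: Conclude.** Iterating,

$$nJ_T\le2^{-T}\,4n^2\log\Lambda+2nT/m\le1/8.$$

Some $P$ therefore has $d(P,R)>\varepsilon$ and $nD_{KL}(P\|R)\le1/8$. This contradicts Step 1. □

### A.3 PROOF OF THEOREM 5

Fix an estimator with error $\varepsilon$. As in A.2, $W(\mathcal P)\le8n\varepsilon$. Let $\eta(\mu)\le1/m$, $R=\bar\mu$, and $\mathcal F=\{P:d(P,R)>2\varepsilon\}$. It suffices to prove $\mu(\mathcal F)<1/(8n)$.

Suppose otherwise. Draw $P\sim\mu(\cdot\mid\mathcal F)$, and let $M$ be the marginal law of the sample. Let $Q_i$ be the posterior mean of $P$ after $i$ observations. The conditioned prior has defect at most $\log(8n)$, and $i$ observations carry at most $i\log\Lambda$ nats. Lemma 3(a) gives, for $i<n$,

$$\mathbb ED_{KL}(Q_i\|R)\le\frac{i\log\Lambda+\log(8n)}m\le\frac{3n\log(e\Lambda)}m. \tag{3}$$

Under $M$, the estimate is within $\varepsilon$ of $\Phi(R)$ with probability at most $1/4$.

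For $m=24n^2\log(e\Lambda)$, the chain rule and (3) give $D_{KL}(M\|R^n)\le1/8$. Thus $d_{TV}(M,R^n)\le1/4$, contradicting correctness at $R$.

For the drift statement take $m=12n\log(e\Lambda)/\rho$. The process $D_{KL}(Q_i\|R)$ is a nonnegative submartingale. By (3) and Doob's inequality, it exceeds $\rho$ with probability at most $1/4$. Sample from $Q_i$ until this happens, and from $R$ afterwards. This is an allowed drift around $R$ within total variation $1/4$ of $M$, which gives the same contradiction. □

### A.4 PROOF OF LEMMA 6

Unmarked expectations are over $P\sim\mu$. Note that $\bar\mu\ge R/2$. The hypothesis and $e^x\le1+x+x^2$ on $[-1,1]$ give

$$\mathbb Ee^{m(P-R)f}\le4e^{mRf^2}\qquad(|f|\le1). \tag{4}$$

Fix a nonzero $g$ with $|g|\le1$. Put $V=m(P-R)g$ and $s=2m\bar\mu g^2\ge mRg^2$. We first prove

$$\log\mathbb Ee^{\lambda(V-\mathbb EV)}\le C_1\lambda^2s\qquad(0\le\lambda\le1/12). \tag{5}$$

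The left side is at most $\mathbb E[e^{\lambda V}-1-\lambda V]\le\lambda^2\mathbb E[V^2e^{\lambda|V|}]$.

**Step 1: The case $s\ge1$.** Applying (4) to $\pm g/\sqrt s$ gives $\mathbb Ee^{|V|/\sqrt s}\le8e$. This proves (5) for $\lambda\sqrt s\le1/2$, and shows $|\mathbb EV|\le C\sqrt s$. For $\lambda\sqrt s>1/2$, applying (4) to $\lambda g$ bounds the left side of (5) by $\log4+\lambda^2s+C\lambda\sqrt s\le C_1\lambda^2s$.

**Step 2: The case $s<1$.** Define

$$H=\{|g|>\sqrt s\},\qquad V_0=\frac{m(P-R)(g\mathbf 1_{H^c})}{\sqrt s},\qquad U=mP\log(1+g^2/s).$$

By (4), $\mathbb Ee^{|V_0|}\le8e$. By the defect bound, $\mathbb Ee^U\le4(1+1/m)^m\le4e$. So $M=\max(|V_0|,U)$ satisfies $\mathbb Ee^M\le12e$. Also $mP(H)\le2U$ and $mR(|g|\mathbf 1_H)\le\sqrt s$.

On the $P$-dependent set $H'=\{|g|>\sqrt s\,e^{U/8}\}\subseteq H$, we have $\log(1+g^2/s)>U/4$. Hence $mP(H')\le4$. By Cauchy–Schwarz, $V_1=mP(|g|\mathbf 1_{H'})$ satisfies

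$$V_1\le4,\qquad \mathbb EV_1^2\le4m\bar\mu g^2=2s.$$

Now $|V|\le V_1+V_2$, where

$$V_2=\sqrt s(|V_0|+1)+mP(|g|\mathbf 1_{H\setminus H'})\le(1+3M)\min\{1,\sqrt s\,e^{M/8}\}.$$

For $\psi(x)=x^2e^{x/12}$, these bounds give

$$\psi(|V|)\le\psi(2V_1)+\psi(2V_2)\le CV_1^2+Cs(1+3M)^2e^{3M/4}.$$

The expectation is at most $Cs$, which proves (5).

**Step 3: Return to KL.** Given $\nu$ with $\bar\nu\ne\bar\mu$, take

$$g=\frac{\bar\nu-\bar\mu}{\bar\nu+\bar\mu},\qquad \Delta=\sum_\omega\frac{(\bar\nu-\bar\mu)^2}{\bar\nu+\bar\mu}.$$

Then $\mathbb E_\nu V-\mathbb EV=m\Delta$ and $s\le2m\Delta$. The Donsker–Varadhan formula and (5) give

$$\lambda m\Delta\le D_{KL}(\nu\|\mu)+2C_1\lambda^2m\Delta.$$

A small absolute choice of $\lambda$ yields $m\Delta\le CD_{KL}(\nu\|\mu)$.

Finally, $\bar\nu/\bar\mu\le4m\Lambda$. Considering $r\le2$ and $r>2$ separately shows

$$r\log r-r+1\le6\max(1,\log r)\,\frac{(r-1)^2}{r+1}.$$

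Therefore $D_{KL}(\bar\nu\|\bar\mu)\le6\log(4m\Lambda)\,\Delta$. □

### A.5 PROOF OF LEMMA 7

Choose $C_0$ so that the bound in Lemma 6 is at most $1/n$. Fix $R\in\mathcal S$ and consider the compact set $\mathcal F=\{P\in\mathcal P:d(P,R)\ge2\gamma\}$. If it is empty, take $\sigma(R,\cdot)=\delta_R$.

**Step 1: Separation.** We claim that some finite convex combination of the functions $P\mapsto e^{mPg}/(Re^g)^m$ exceeds $4$ throughout $\mathcal F$. Otherwise, separate their convex hull from the open convex set $\{f\in C(\mathcal F):\min f>4\}$. The Hahn–Banach and Riesz theorems give a prior $\mu_1$ on $\mathcal F$ with $A_m(\mu_1,R)\le\log4$.

By Jensen's inequality $A_m(\delta_R,R)=0$, so Lemma 6 applies to $\mu=(\delta_R+\mu_1)/2$ and gives $\eta(\mu)\le1/n$. But

$$\int d(P,\bar\mu)\,d\mu=\frac12\int\big[d(R,\bar\mu)+d(P,\bar\mu)\big]\,d\mu_1\ge\gamma>\Gamma_n,$$

a contradiction.

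**Step 2: Projection.** Let the combination have functions $g_j$ and weights $w_j$. Put $Q_j(\omega)=R(\omega)e^{g_j(\omega)}/Re^{g_j}$, and let $Q_j'$ minimize $D_{KL}(\cdot\|Q_j)$ over $\mathcal P$. The Pythagorean inequality for closed convex sets [Csiszár, 1975] states that

$$D_{KL}(P\|Q_j)\ge D_{KL}(P\|Q_j')+D_{KL}(Q_j'\|Q_j)\qquad(P\in\mathcal P).$$

Thus $R_j'=(1-\tau)Q_j'+\tau R_0\in\mathcal S$ satisfies

$$P\log(R_j'/R)\ge Pg_j-\log Re^{g_j}+\log(1-\tau).$$

Set $\sigma(R,\cdot)=\sum_jw_j\delta_{R_j'}$. Since $(1-\tau)^m\ge1/2$, we have $\Psi_R>2$ on $\mathcal F$. Every member of $\mathcal C(R)$ therefore has $d(\cdot,R)<2\gamma$. □

### A.6 PROOF OF THEOREM 8

**Step 1: Kernel inequalities.** The weights $c_k=1/((k+1)(k+2))$ sum to one, and

$$\sum_{i+j=k}c_ic_j\le2\max_{j\ge k/2}c_j\le8c_k.$$

Consequently, for any kernel $G$,

$$G^*\ge\tfrac12I+\tfrac16G,\qquad (G^*)^2\le8G^*. \tag{6}$$

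Fix the true law $P$, and define the potential

$$F_t(R)=\sum_{R'}G_t(R,R')\,e^{b_tP\log(R'/R)}\ge\tfrac12.$$

In Steps 2 and 3, condition on $R_{t-1}=R$. Abbreviate

$$G=G_t(R,\cdot),\qquad g=\log(R'/R),\qquad v(R')=b_t^2Pg^2/N.$$

Sums run over $R'$.

**Step 2: The previous potential controls variance.** The function $h(x)=\log((1-\alpha)e^x+\alpha)$ has $h(0)=0$, $h'(0)=1-\alpha$ and $h''(x)\ge\alpha(1-\alpha)e^{-|x|}$. Integrate twice and use $e^{-y}-1+y\ge y^2/(2+y)$ for $y\ge0$. This gives

$$h(x)\ge(1-\alpha)\Big(x+\frac{\alpha x^2}{2+B}\Big)\qquad(|x|\le B).$$

Since $b_{t-1}(1-\alpha)=b_t$ and $N\ge5b_t(2+B)/\alpha$, we obtain $b_{t-1}Ph(g)\ge b_tPg+5v$. The function $h(g)$ is the log ratio of $(1-\alpha)R'+\alpha R$ to $R$, and $G_{t-1}\ge G_t^\circ/6$. Hence

$$\sum G\,e^{b_tPg+5v}\le6F_{t-1}(R). \tag{7}$$

**Step 3: One round.** Because $b_tB\le N$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives, for each fixed $R'$,

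$$\mathbb Ee^{\pm b_t(\hat P_t-P)g}\le e^{v}. \tag{8}$$

Put $F=F_t(R)$, $H=12F_{t-1}(R)\ge1$, and $\hat F=\sum Ge^{b_t\hat P_tg}\ge1/2$. The sampling rule and (8) imply, for any nonnegative function $f$ of the center,

$$\mathbb E[\hat Ff(R_t)]\le\sum G\,f\,e^{b_tPg+v}. \tag{9}$$

Factor $F_t(R_t)=U_1U_2U_3$, where

$$U_1=\frac{\hat F}{F}\,F_t(R_t)\,e^{-v(R_t)},\qquad U_2=e^{v(R_t)},\qquad U_3=\frac F{\hat F}.$$

For $U_1$, apply (9) with $f=F_te^{-v}$. Log ratios add along two steps, so (6) gives

$$\mathbb EU_1\le\frac1F\sum_{R''}G_t^2(R,R'')\,e^{b_tP\log(R''/R)}\le8.$$

For $U_2$, apply (9) with $f=e^{4v}$. By (7) and $\hat F\ge1/2$, we get $\mathbb EU_2^4\le H$. Thus $\mathbb EU_2\le H^{1/4}$.

For $U_3$, let $q=Ge^{b_tPg}/F$, a probability distribution on centers. Then $\hat F/F=\sum q\,e^{b_t(\hat P_t-P)g}$. Convexity of $1/x$, followed by (8), (7) and $F\ge1/2$, gives

$$\mathbb EU_3\le\sum q\,e^v\le\Big(\sum q\,e^{5v}\Big)^{1/5}\le H^{1/4}.$$

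Hölder's inequality now yields

$$\mathbb E\big[F_t(R_t)^{1/3}\mid R_{t-1}\big]\le(8H^{1/2})^{1/3}\le4F_{t-1}(R_{t-1})^{1/6}.$$

**Step 4: Iterate.** Let $a_t=\mathbb EF_t(R_t)^{1/3}$. By Jensen's inequality, $a_t\le4\sqrt{a_{t-1}}$. Since $R'/R_0\le\Lambda$, we have $a_0\le\Lambda^{b_0/3}\le\Lambda^b$. Therefore

$$a_T\le16\,a_0^{2^{-T}}\le16e.$$

By Markov's inequality and $G_T\ge\sigma/6$, with probability at least $1-\delta$,

$$\sum_{R'}\sigma(R_T,R')\,e^{bP\log(R'/R_T)}\le6(16e/\delta)^3\le(80/\delta)^3=2^{b/m}.$$

Jensen's inequality with exponent $m/b\le1$ gives $\Psi_{R_T}(P)\le2$. The sample bound follows from $T^2\le CB^2\log(1/\delta)$. □

### A.7 PROOF OF PROPOSITION 11

**Upper bound.** Let $\eta(\mu)\le1/n$ and $R=\bar\mu$. Atoms null under $R$ are null $\mu$-almost surely and may be ignored. Write $p_z=P(Z=z)$, $t_z=P(Z=z,X=1)$, and $f_z$ for the outcome regression. Bars denote the same quantities under $R$, and $\bar e_z=\bar t_z/\bar p_z\ge\beta$. Set $f_z=\bar f_z$ if $p_z=0$.

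With the usual score $\varphi=\bar f_Z+X(Y-\bar f_Z)/\bar e_Z$,

$$\theta(P)-\theta(R)=(P-R)\varphi+\sum_z(p_z-t_z/\bar e_z)(f_z-\bar f_z).$$

Since $\mathrm{Var}_R\varphi\le1/\beta$, Lemma 3(b) bounds the mean absolute value of the first term by $(n\beta)^{-1/2}$.

Let $\chi_z^2$ be the sum of $(P-R)^2/R$ over stratum $z$. Cauchy–Schwarz gives

$$|p_z-t_z/\bar e_z|\le\chi_z\sqrt{\bar p_z/\bar e_z},$$

$$\bar t_z|f_z-\bar f_z|\le|t_z(f_z-\bar f_z)|+|t_z-\bar t_z|\le2\chi_z\sqrt{\bar t_z}.$$

The second term is therefore at most $(2/\beta)\sum_z\chi_z^2$ in absolute value. The centered vector $(P-R)/\sqrt R$ has covariance of rank at most $D$. By Lemma 3(b), this covariance has operator norm at most $1/n$. Hence $\mathbb E\sum_z\chi_z^2\le D/n$.

**Lower bound.** Take $k\in\{1,K\}$ and $a=\min\{1,\sqrt{k/(4n\beta)}\}$. On the first $k$ strata, put

$$P(z,1,1)=\frac{\beta(1+a\xi_z)}k,\qquad P(z,1,0)=\frac\beta k,\qquad P(z,0,0)=\frac{1-2\beta-\beta a\xi_z}k.$$

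These laws belong to $\mathcal P$, and Lemma 3(c) gives $\eta\le4\beta a^2/k\le1/n$. The mean law has effect $1/2$, while

$$f_z-\tfrac12=\frac{a\xi_z}{2(2+a\xi_z)}.$$

This has absolute value at least $a/6$ and mean at most $-a^2/8$. Use the first fact for $k=1$ and the second for $k=K$. □

### A.8 PROOF OF PROPOSITION 12

Let $s=\min(s_1,s_2)$, $S=\max(s_1,s_2)$ and $k=n^{1/(1+2s)}$. For every $w\in\mathbb R^K$,

$$\langle1+u,w\rangle=P[2w_Z(1-X)],\qquad \langle v,w\rangle=P[2w_ZX(2Y-1)]. \tag{10}$$

Both integrands have second moment at most $4\|w\|^2$ throughout the model.

**Upper bound.** Let $\eta(\mu)\le1/n$. Write $u'=u-\mathbb Eu$ and $v'=v-\mathbb Ev$. The parametrization is affine, so

$$4\{\theta(P)-\theta(\bar\mu)\}=\langle2+\mathbb Eu,v'\rangle+\langle u',\mathbb Ev\rangle+\langle u',v'\rangle.$$

By (10) and Lemma 3(b), the first two terms have mean absolute value $O(n^{-1/2})$.

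Let $\Pi_j$ be the projection on the $2^j$ Haar functions of level $j$. Since $u'$ sums to zero, $\langle u',v'\rangle=\sum_j\langle\Pi_ju',\Pi_jv'\rangle$. Lemma 3(b) and the Hölder condition give

$$(\mathbb E\|\Pi_ju'\|^2)^{1/2}\le2\min\{\sqrt{2^j/n},\,2^{-js_1}\},$$

and likewise for $v'$ with $s_2$. By Cauchy–Schwarz, each level with $2^j\le k$ contributes at most $4\cdot2^{-jS}\sqrt{2^j/n}\le4r_n$. There are $O(\log(en))$ such levels. The remaining levels contribute $O(k^{-s-S})=O(r_n)$ in total.

**Lower bound.** Choose a power of two $\ell\in[k,2k)$. Split the strata into $\ell$ consecutive equal blocks, each of size at least $4$. On block $j$, put

$$w_z=\xi_j\,\frac{\sin(2\pi\ell z/K)}{2\pi},\qquad u=\ell^{-s_1}w,\qquad v=\ell^{-s_2}w.$$

The vector $w$ sums to zero on each block, and $|w_z-w_{z'}|\le\min\{1,\ell|z-z'|/K\}$. The laws therefore belong to the model. Lemma 3(c) gives $\eta\le\ell^{-1-2s}\le1/n$. Each law has effect $\frac12+\ell^{-s_1-s_2}/(32\pi^2)$, and the mean law has effect $\frac12$. The prior $u=0$, $v\equiv\pm n^{-1/2}$ supplies the other term of $r_n$.

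**Point estimation.** Assume $n\ge2$ and split the sample in two. Using (10), estimate without bias the projections of $2+u$ and $v$ onto the functions constant on $\ell'$ dyadic blocks, one from each half. The estimates are independent and have covariances $\Sigma_1,\Sigma_2\preceq(C/n)I$. If their means are $a_1,a_2$, their inner product has variance

$$\langle a_1,\Sigma_2a_1\rangle+\langle a_2,\Sigma_1a_2\rangle+\mathrm{tr}(\Sigma_1\Sigma_2)\le C(1/n+\ell'/n^2). \tag{11}$$

Its bias for $\langle2+u,v\rangle$ is the inner product of the two projection residuals, so it is at most $(\ell')^{-s_1-s_2}$ in absolute value. Take $\ell'\asymp n$. □

### A.9 PROOF OF PROPOSITION 13

Pair the strata, and set $u=v=\xi_j(1,-1)$ on pair $j$. Lemma 3(c) gives $\eta\le4/K$. Every such law has effect $3/4$, while the mean law has effect $1/2$. Thus $\Gamma_{K/4}\ge1/4$.

For point estimation, use the estimator of A.8 with $\ell'=K$. It is unbiased, and (11) does not use smoothness. Chebyshev's inequality completes the proof. □
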